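**Operations research.** — ***Kullback–Leibler Estimation in Regular Exponential Families; Removal of Model Error at No Cost in Logarithmic Risk, and the Exceptional Families.***

Claude

*Autonomous unpublished manuscript*

SUMMARY. — The Kullback–Leibler (maximum likelihood) estimate of a distribution in a regular exponential family is scored by expected logarithmic loss, on those independent samples for which it exists. Exactly one of two cases occurs. (1) The family consists of a finite scheme of coin tosses and at most two independent normal coordinates of known variance. Then any estimator that is never worse coincides with this one. (2) Some other estimator is never worse, for any sample size or any true distribution on the support of the family, and yet converges to the true distribution whenever the latter has finite nonsingular covariance and finite divergence from the family.

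## 0. INTRODUCTION

In [1] Charnes and Cooper classified the duality states of Kullback–Leibler estimation under linear constraints on a finite set. Following Akaike [2], they regarded this estimation as a decision theoretic foundation for statistics, and they announced work on its statistical interpretation and on general distributions.

The method has an evident weakness. With a fixed list of constraints the estimate lies in a fixed exponential family, and if the true distribution lies elsewhere, an error remains however large the sample. One may add terms [2], [3], correct the fit nonparametrically [4], or mix several estimators [5]. The guarantees for these remedies are asymptotic or carry a positive remainder, so they allow a loss when the original family is right or nearly right. We ask whether such a loss is necessary.

Earlier comparisons with the fitted distribution assume that the family is right. Aitchison [6] improved on it for normal and gamma samples, and Komaki [7] did so asymptotically for smooth models. For a normal mean, the best invariant predictive density is inadmissible in three or more dimensions [8] and admissible in one or two [9]. Meeden, Geyer, Lang and Funo [10] proved maximum likelihood admissible for decomposable contingency tables.

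Here we answer the question for every regular exponential family, under logarithmic loss and on the samples for which the estimate exists. Apart from an explicit list of families, no loss is necessary. There is an estimator that is at least as good for *every* sample size and *every* distribution on the support, and that removes the whole model error in the limit when this error is finite and the covariance is finite and nonsingular. This applies to the Poisson, exponential and two-parameter normal families, and to the gravity model of interzonal transfers with nonseparable costs. For the listed families the estimate cannot be altered at all without a loss somewhere. The result is an existence theorem, and we make no claim that the estimator is useful at moderate sample sizes.

The proof finds a very small gain that is available under all distributions, and spends it on a test of the model. The gain has two sources. One is a failure of Kolmogorov's cycle criterion for reversibility, which is related to the conditions for exchangeable prediction in [11]. The other is transience, whose connection with admissibility is due to Brown [12] and Eaton [13]. When the cycle criterion holds, the discrete part of the estimate is a Cobb–Douglas function of marginal totals. Related product formulas occur in [14] and [15], and our coin schemes are the zero–one case of Nakajima's polytopes [16].

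## 1. THE TWO STATES

Let $\mu$ be a Borel measure on $\mathbb R^d$, $d\ge1$, whose support $X$ lies in no hyperplane. An observation is identified with its vector $x\in X$ of constraint functions. Put $\Psi(z)=\ln\int e^{z\cdot x}d\mu$. We assume throughout that $\mu$ is *regular*, meaning that $\Theta=\{\Psi<\infty\}$ is nonempty and open. Consider

$$\min\int q\ln q\,d\mu,\qquad q\ge0,\quad \int q\,d\mu=1,\quad \int xq\,d\mu=b, \tag{1.1}$$

and its unconstrained dual $V(b)=\sup_z\,[b\cdot z-\Psi(z)]$.

Let $\Omega$ be the interior of the convex hull of $X$. We use the following standard facts ([17], Ch. 9; [18], §26). On $\Omega$ the function $V$ is analytic with positive definite Hessian, and $\nabla V:\Omega\to\Theta$ is the inverse of $\nabla\Psi$. Also $V$ is *steep*: its derivative along a segment from $\Omega$ to a boundary point tends to $+\infty$. For $b\in\Omega$ the solution of (1.1) is

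$$q_b(x)=\exp\,[V(b)+\nabla V(b)\cdot(x-b)]. \tag{1.2}$$

For a sample $x_1,\dots,x_N$ with mean $\bar x\in\Omega$, the Kullback–Leibler estimate is $\hat q=q_{\bar x}$. For finite $X$ this is duality state (3) of [1]. An *estimator* is a jointly measurable assignment to these samples of $\mu$-densities $\tilde q$, defined at each point of $X$. If $x_1,\dots,x_{N+1}$ are independent with law $P$, its *gain* is

$$\Gamma_N(P)=E\left[1_{\{\bar x\in\Omega\}}\ln\frac{\tilde q(x_{N+1})}{\hat q(x_{N+1})}\right]. \tag{1.3}$$

Write $I(P|q)$ for the Kullback–Leibler divergence of $P$ from $q\mu$. Then (1.3) is the reduction in expected divergence on these samples, whenever the expectations are finite. Call $\tilde q$ *safe* if $\Gamma_N(P)$ exists and is nonnegative for every probability measure $P$ on $X$.

Call $P$ *nondegenerate* if its covariance is finite and nonsingular. Its mean $b$ then lies in $\Omega$, and

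$$I(P|q_{b'})=I(P|q_b)+I(q_b\mu|q_{b'}),\qquad b'\in\Omega. \tag{1.4}$$

Thus the *model error* $\Delta(P)=I(P|q_b)$ is a lower bound for $I(P|\hat q)$.

A subset of a finite set $Y$ of vectors is a *margin* if its indicator is the restriction to $Y$ of an affine function. Starting from a point $Y_0$, form

$$Y_j=(Y_{j-1}\times\{0\})\cup(E_j\times\{1\}),\qquad j=1,\dots,r, \tag{1.5}$$

where $E_j$ is a nonempty margin of $Y_{j-1}$. We call $Y_r$ a *coin scheme*: coin $j$ is tossed exactly when $E_j$ has occurred.

We call $\mu$ *coin–normal, with $n$ normal coordinates*, if it becomes the product of counting measure on a coin scheme with $\mathcal N(0,I_n)$ after an invertible affine change of variables and multiplication by the exponential of an affine function. These operations do not affect our problem. Either $r$ or $n$ may be zero.

THEOREM 1. *Every regular $\mu$ is in exactly one of the following states.*

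1. *$\mu$ is coin–normal with $n\le2$. Then, for every $N$, each safe estimator equals $\hat q$ almost everywhere.*

2. *There are safe estimators $\tilde q_N$, $N=1,2,\dots$, such that*

   (i) *for $N\ge N_0(\mu)$, $\Gamma_N(P)>0$ for every $P$ with a positive $\mu$-density, and in particular for every member of the family;*

   (ii) *$\liminf\Gamma_N(P)\ge\Delta(P)$ for every nondegenerate $P$;*

   (iii) *$I(P|\tilde q_N)\to0$ in probability for every nondegenerate $P$ with $\Delta(P)<\infty$.*

The proof occupies Sections 2–5.

## 2. RESERVES AND THEIR USE

Put

$$k=\lfloor N^{1/4}\rfloor,\qquad B=\{x\in X:|x|\le N^{1/8}\},\qquad \sigma=e^{-(\ln N)^2}.$$

The first $N-k$ observations are the *head* of the sample, and the remaining $k$ are its *tail*. For bounded functions $s$ on $X^{N+1}$ and $f$ on $X$ write

$$Z_f=\int\hat q(x)\exp\,[s(x_1,\dots,x_N,x)+f(x)]\,d\mu(x).$$

A *reserve* consists, for all large $N$, of a Borel function $s=s_N$ and a Borel set $H_N$ of heads such that:

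(R1) $s=0$ when $\bar x\notin\Omega$, $\sup|s_N|\to0$, and $Es=0$ under every $P$;

(R2) $Z_0\le1$ whenever $\bar x\in\Omega$;

(R3) if the head is in $H_N$ and the tail in $B^k$, then $\bar x\in\Omega$ and $Z_0\le1-\sigma$;

(R4) under every nondegenerate $P$, the head is in $H_N$ with probability tending to one.

THEOREM 2. *If a reserve exists, then $\mu$ is in state 2.*

*Proof.* Write $Pf=\int f\,dP$. Enumerate the set $\mathcal F$ of rational linear combinations of indicators of bounded rational boxes. The Donsker–Varadhan formula ([19], Lemma 1.4.3) states that $I(P|q)$ is the supremum of $Pg-\ln\int e^gq\,d\mu$ over bounded continuous $g$. Subtract from $g$ a constant slightly larger than $\ln\int e^gq\,d\mu$, and approximate boundedly and pointwise from $\mathcal F$. This gives

$$I(P|q)=\sup\Big\{Pf: f\in\mathcal F,\ \int e^fq\,d\mu<1\Big\}. \tag{2.1}$$

Let $\mathcal F_N$ consist of those among the first $N$ members of $\mathcal F$ that vanish on $X\setminus B$ and satisfy $|f|\le\ln N$. Let $\bar f$ be the average of $f$ over the tail, and put $\varepsilon=N^{-1/16}$.

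Let $\mathcal E$ be the event that the head is in $H_N$ and the tail in $B^k$. On $\mathcal E$, call $f\in\mathcal F_N$ a *candidate* if $Z_f\le1-\sigma$ and $\bar f\ge\varepsilon$. Let $f^*$ be the first candidate with largest $\bar f$. If there is none, or if $\mathcal E$ fails, let $f^*=0$. Define

$$\tilde q_N=\hat q\,e^{s+f^*}/Z_{f^*}. \tag{2.2}$$

Always $Z_{f^*}\le1$, and on $\mathcal E$ we have $Z_{f^*}\le1-\sigma$. So (R1) gives

$$\Gamma_N(P)\ge E\,[1_{\mathcal E}(\sigma+Pf^*)].$$

Suppose $\Pr(\mathcal E)>0$. Given $\mathcal E$, the tail is an independent sample from $P_B=P(\cdot\,|B)$. Let $\mathcal G\subset\mathcal E$ be the event that $|\bar f-P_Bf|<\varepsilon$ for all $f\in\mathcal F_N$. By Hoeffding's inequality, its complement has conditional probability at most

$$\beta=2N\exp\,[-k\varepsilon^2/(2\ln^2N)].$$

On $\mathcal G$ we have $Pf^*=P(B)P_Bf^*\ge0$, and everywhere $Pf^*\ge-\ln N$. Since $k\varepsilon^2\sim N^{1/8}$, we have $\beta\ln N\le\sigma/2$ beyond a threshold independent of $P$. Hence, for all large $N$ and all $P$,

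$$\Gamma_N(P)\ge\tfrac12\sigma\Pr(\mathcal E)+E\,[1_{\mathcal G}Pf^*]\ge0. \tag{2.3}$$

For the finitely many remaining $N$ take $\tilde q_N=\hat q$. Every $\tilde q_N$ is then safe.

If $P$ is nondegenerate, its finite second moment gives $kP(X\setminus B)\to0$. With (R4) this yields $\Pr(\mathcal G)\to1$. In particular $\Pr(\mathcal E)>0$ for all large $N$ under one fixed member of the family, and hence under all equivalent measures. This proves (i).

Now let $P$ be nondegenerate with mean $b$. Fix $f\in\mathcal F$ with $Pf>0$ and $\int e^fq_b\,d\mu<1$. Then $Z_f$ tends to this integral in probability. So, with probability tending to one, $\mathcal G$ holds and $f$ is a candidate, in which case

$$Pf^*\ge P(B)(Pf-2\varepsilon).$$

By (2.1), for each real $c<\Delta(P)$ we therefore have $\Pr(\mathcal G,\ Pf^*>c)\to1$. This is also true when $\Delta(P)=0$, since $Pf^*\ge0$ on $\mathcal G$. Now (2.3) gives (ii). Finally, (1.4) and (2.2) give

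$$I(P|\tilde q_N)\le\Delta(P)-Pf^*+I(q_b\mu|q_{\bar x})+\sup|s_N|,$$

which proves (iii). ∎

## 3. RESERVES FROM CYCLES

A bounded function that changes sign when $x_N$ and $x_{N+1}$ are exchanged has mean zero under every $P$. We seek a reserve of this form.

LEMMA 1. *Let $\nu$ be a measure of mass at most one on $B$, and let $K:B^2\to[1/2,2]$ be measurable. Write $K_{ij}=K(\xi_i,\xi_j)$ and*

$$\kappa_{123}=\ln\frac{K_{12}K_{23}K_{31}}{K_{21}K_{32}K_{13}},\qquad \eta=\int\kappa_{123}^2\,d\nu^3.$$

*There is an antisymmetric $\alpha$ on $B^2$ with $|\alpha|\le96$ and*

$$\int K(x,x')\alpha(x,x')\,d\nu(x')\le-\eta/1152\qquad\text{for every }x\in B. \tag{3.1}$$

*Proof.* Put

$$A=K_{12}K_{23}K_{31}-K_{21}K_{32}K_{13},\qquad g=K_{13}K_{23}+K_{13}K_{32}+K_{23}K_{31}.$$

Then $A$ is alternating, $g$ is symmetric in the indices $1,2$, and $|Ag|\le96$. Take $\alpha(\xi_1,\xi_2)=-\int Ag\,d\nu(\xi_3)$.

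Let $g'$ be $g$ with the indices $2,3$ exchanged. Expansion shows that $K_{12}g-K_{13}g'=A$. So the integral in (3.1), at $x=\xi_1$, equals $-\frac12\iint A^2\,d\nu(\xi_2)\,d\nu(\xi_3)$.

Both products in $A$ are at least $1/8$, whence $|A|\ge|\kappa_{123}|/8$. The identity $\kappa_{234}=\kappa_{123}+\kappa_{134}+\kappa_{142}$ gives $\eta\le9\iint\kappa_{123}^2\,d\nu(\xi_2)\,d\nu(\xi_3)$ for each $\xi_1$. These inequalities give (3.1). ∎

We apply the lemma with

$$b_0=\frac1N\sum_{i<N}x_i,\qquad \nu=q_{b_0}\mu|_B,\qquad K(x,x')=\frac{q_{b_0+x/N}(x')}{q_{b_0}(x')}.$$

Let $D_x$ denote differentiation in the direction $x$. By (1.2), $\kappa_{123}=G(b_0,1/N,\xi)$, where, with indices modulo 3,

$$\begin{aligned}G(b,h,\xi)&=\sum_{i=1}^3\nabla V(b+h\xi_i)\cdot(\xi_{i+1}-\xi_{i-1})\\&=\tfrac12h^2\,D_{\xi_1-\xi_2}D_{\xi_1-\xi_3}D_{\xi_2-\xi_3}V(b)+O(h^3).\end{aligned} \tag{3.2}$$

This leads to the system

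$$D_{\xi_1-\xi_2}D_{\xi_1-\xi_3}D_{\xi_2-\xi_3}V=0\ \text{ on }\Omega,\qquad\text{for all }\xi_1,\xi_2,\xi_3\in X. \tag{3.3}$$

THEOREM 3. *If (3.3) fails, a reserve exists.*

*Proof.* Let $U_N$ be the open set of $b_0\in\Omega$ for which $b_0+B/N\subset\Omega$, $1/2<K<2$ on $B^2$, and $\eta>\sigma^{1/4}$. Put

$$s=\sigma^{2/3}\alpha(x_N,x_{N+1})\qquad\text{if }b_0\in U_N\text{ and }x_N,x_{N+1}\in B,$$

and $s=0$ otherwise. Let $H_N$ be the set of heads for which $b_0\in U_N$ for every tail in $B^k$. It is open because $B$ is compact.

Antisymmetry gives (R1). If $b_0\in U_N$ and $x_N\in B$, then for large $N$

$$Z_0-1=\int K(x_N,\cdot)(e^s-1)\,d\nu\le-\sigma^{11/12}/1152+O(\sigma^{4/3})\le-\sigma.$$

Otherwise $Z_0=1$. This proves (R2) and (R3).

For (R4), let $P$ be nondegenerate with mean $b$. Choose a triple for which (3.3) fails, and let $C$ be the intersection of $X$ with an open ball containing it. By analyticity the left side of (3.3), for this triple, vanishes on no open set. Expand

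$$G(b+\tau\zeta,\tau^2,\xi)=\sum_j\tau^jG_j(\zeta,\xi).$$

The $G_j$ are polynomials. They cannot all vanish on $\mathbb R^d\times C^3$, since $G(\cdot,\cdot,\xi)$ would then vanish near $(b,0)$, contrary to (3.2). Let $G_j$ be the first that does not. Then

$$\Pi(\zeta)=\int_{C^3}G_j(\zeta,\xi)^2\,d(q_b\mu)^3$$

is a nonzero polynomial. Taking $\tau=N^{-1/2}$ and $\zeta=\sqrt N(b_0-b)$, we obtain, uniformly for bounded $\zeta$,

$$\eta\ge N^{-j}\,[\Pi(\zeta)+o(1)],\qquad \sup_{B^2}|\ln K|=O(N^{-3/4}).$$

A tail in $B^k$ contributes at most $N^{-1/8}$ to $\zeta$. The rest of $\zeta$ depends only on the head and converges in law to a nonsingular normal vector, at which $\Pi>0$ almost surely. Since $\sigma^{1/4}$ decreases faster than every power of $N$, (R4) follows. ∎

## 4. COBB–DOUGLAS ESTIMATES AND COIN SCHEMES

We now solve (3.3). Two lemmas are needed. For $S\subset\{1,\dots,m\}$ write $u(S)=\sum_{i\in S}u_i$, and let $1_S$ be the indicator vector.

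LEMMA 2. *Let $F$ be smooth on an open convex subset of $\mathbb R^m$, with $\partial_i\partial_j(\partial_i-\partial_j)F=0$ for all $i,j$. Then*

$$F(u)=\sum_{S\ne\emptyset}f_S(u(S))+\text{a polynomial},$$

*where each $f_S^{(m)}(u(S))$ is a constant linear combination of the $m$-th derivatives of $F$. If $R$ is a homogeneous polynomial with $R(\partial)F=0$, then $R(1_S)=0$ unless $f_S$ is a polynomial.*

*Proof.* By the equations, a derivative of $F$ of order $\rho$ depends only on $\rho$ and on the set $T$ of variables that occur in it. Call it $F^\rho_T$. For $\rho\ge m$ every nonempty $T$ occurs, and Möbius inversion gives unique functions $g_S^\rho$ with $F_T^\rho=\sum_{S\supset T}g_S^\rho$.

Since $\partial_iF^\rho_T=F_{T\cup\{i\}}^{\rho+1}$, uniqueness shows that $\partial_ig_S^\rho$ equals $g_S^{\rho+1}$ for $i\in S$ and zero otherwise. Thus $g_S^m$ is a function of $u(S)$. Let $f_S$ be an $m$-fold antiderivative of that function. All $m$-th derivatives of $F-\sum f_S(u(S))$ then vanish.

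Finally, $R(\partial)F=0$ implies $0=R(\partial)g_S^m=R(1_S)f_S^{(m+\deg R)}(u(S))$. ∎

For a finite set $S$ of exponent vectors put $\Phi_S(t)=\sum_{a\in S}t^a$, where $t=(t_0,\dots,t_r)>0$.

LEMMA 3. *Let $Y\subset\{1\}\times\{0,1\}^r$ have at least two points. Let $\mathcal S$ be a family of nonempty proper margins, with real numbers $n_S\ne0$. Suppose that*

$$t^{-a}\prod_{S\in\mathcal S,\ S\ni a}\Phi_S(t)^{n_S} \tag{4.1}$$

*is the same function for all $a\in Y$. Then two distinct members of $\mathcal S$ are translates of each other.*

*Proof.* We use induction on $|Y|$. Suppose first that all members of $\mathcal S$ are singletons. The family cannot be empty, and comparison of the powers of $t_0$ excludes a single member. Any two singletons are translates.

Otherwise some $\Phi_S$ is not a monomial. Each $\Phi_S$ has degree at most one in each variable. Its irreducible factors therefore involve disjoint sets of variables, and may be taken to have all coefficients equal to one. Among the irreducible factors of all the $\Phi_S$ choose one, $\varphi$, with the most terms. Let $W$ be its set of exponents, and let $\mathcal S'=\{S\in\mathcal S:\varphi\text{ divides }\Phi_S\}$.

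Logarithms of distinct irreducible polynomials are linearly independent, as the poles of their differentials show. So (4.1) implies that

$$\sum_{S\in\mathcal S'}n_S1_S\ \text{ is constant on }Y. \tag{4.2}$$

In particular $\mathcal S'$ has at least two members. Each has the form $S=Q_S+W$, where $Q_S$ and $W$ use disjoint coordinates. Fix $w\in W$, and put $Q=\bigcup_{S\in\mathcal S'}Q_S$ and $Y'=Q+w$. Then $2\le|Y'|<|Y|$.

We claim that each $T\in\mathcal S\setminus\mathcal S'$ contains $Y'$ or misses it. Let $\ell$ be a linear function equal to $1_T$ on $Y$. If $\ell$ is not constant on $W$, it takes both values $0$ and $1$ on every $q+W$, $q\in Q$. Hence $\ell(q)=-\min_W\ell$ for all $q\in Q$, and $\ell$ is constant on $Y'$.

Suppose instead that $\ell$ is constant on $W$ and that $T$ meets $Y'$. Then $q+W\subset T$ for some $q\in Q_S$, $S\in\mathcal S'$. This set is cut out of the margin $S$ by fixing zero–one coordinates, so it is the set of maximizers on $Y$ of a linear function. The leading part of $\Phi_T$ for that weight is thus $t^q\varphi$. Leading parts multiply, so some irreducible factor of $\Phi_T$ has leading part $\varphi$ times a monomial. By the choice of $\varphi$, this factor has no further terms, and hence equals $\varphi$. This contradicts $T\notin\mathcal S'$ and proves the claim.

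For $S\in\mathcal S'$ we have $\Phi_S=t^{-w}\varphi\,\Phi_{S\cap Y'}$. By the claim and (4.2), the hypothesis of the lemma holds for $Y'$ and the distinct margins $S\cap Y'$, $S\in\mathcal S'$, with $Y'$ itself omitted if it occurs. By induction two of these are translates. So are the corresponding sets $S=(S\cap Y')-w+W$. ∎

THEOREM 4. *If (3.3) holds, then $\mu$ is coin–normal.*

*Proof.* Call numbers $\lambda_i$, attached to finitely many points $a_i\in X$, a *dependence* if $\sum\lambda_i=0$ and $\sum\lambda_ia_i=0$. Put $\xi_1=a_i$ in (3.3), multiply by $\lambda_i$ and sum. The result is $D_{\xi_2-\xi_3}\sum\lambda_iD_{a_i}^2V=0$. Therefore

$$\sum_i\lambda_iD^2_{a_i}V\ \text{ is constant on }\Omega\text{ for every dependence.} \tag{4.3}$$

*(a) Zero–one coordinates.* Choose affine coordinates so that $X$ contains the origin and the unit vectors. Then Lemma 2 applies to $V$. If $f_S$ is not a polynomial, (3.3) shows that $x(S)$ takes at most two values on $X$, and these must be $0$ and $1$. Choose a basis $y_1,\dots,y_r$ among these linear functions and complete it by coordinates $v\in\mathbb R^n$. The $y$-projection $Y$ of $X$ lies in $\{0,1\}^r$, and on $\Omega$

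$$V(y,v)=f(y)+g(y,v),\qquad g\text{ a polynomial.} \tag{4.4}$$

*(b) The normal factor.* Suppose $n\ge1$. By steepness and (4.4), a line through $\Omega$ in a $v$-direction never leaves $\Omega$. For fixed $y$, the function $V(y,\cdot)$ is a strictly convex polynomial. It grows faster than linearly on every ray, so its gradient maps onto $\mathbb R^n$. As $y$ is bounded on $X$, it follows that $\Theta=\mathbb R^d$.

For $a\in Y$ let $\mu_a$ be the restriction of $\mu$ to the fibre $y=a$, and let $\Psi_a$ be its logarithmic Laplace transform in $v$. Then

$$\Psi(z',z'')=\ln\sum_{a\in Y}\exp\,[z'\cdot a+\Psi_a(z'')].$$

Each $a$ is a vertex of the convex hull of $Y$, so $\sup_{z'}[z'\cdot a-\Psi]=-\Psi_a(z'')$. Thus $V(a,\cdot)$ is the convex conjugate $\Psi_a^*$. The value of a closed convex function is its limit along segments from the interior of its domain ([18], Theorem 7.5). Hence $\Psi_a^*=g(a,\cdot)+\text{const}$, and the constant is finite because $\Psi_a^*$ is proper. Since $\Psi_a^*$ is finite everywhere, the support of $\mu_a$ has convex hull $\mathbb R^n$.

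A point of this support is therefore a convex combination, with positive weights, of support points that affinely span the fibre. By (4.3), $\operatorname{tr}(\Lambda V_{vv})$ is constant for some positive definite matrix $\Lambda$. So the positive definite matrix $V_{vv}$ is bounded. Being polynomial in $v$, it does not depend on $v$.

It follows that each $\Psi_a^*$ is quadratic. Its Hessian is nonsingular because $\Psi_a$ is finite everywhere. Thus each $\mu_a$ is a multiple of a nonsingular normal law, and $X=Y\times\mathbb R^n$.

Applied to three collinear points of a fibre, (4.3) now shows that $V_{vv}$ is constant. Equation (3.3) for $(a,w),(a,0),(a',0)$ then gives $D_{(0,w)}D^2_{(a-a',0)}V=0$. By polarization, $\nabla_vV$ is affine in $(y,v)$. After replacing $v$ by a suitable affine function of $(y,v)$, we have $V=V_1(y)+|v|^2/2$. Conjugation and uniqueness of Laplace transforms give $\mu=\mu_1\times\mathcal N(0,I_n)$. Here $\mu_1$ has support $Y$ and again satisfies (3.3).

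It remains to treat $X=Y=\{a_1,\dots,a_m\}\subset\{0,1\}^r$, with masses $c_i>0$ and $m\ge2$.

*(c) The constants in (4.3) vanish.* Put $t_j=\exp\partial_jV(b)$. Then $b=\sum c_ia_it^{a_i}/\sum c_it^{a_i}$. So the field $\mathbb R(t)$ is a finite extension of $\mathbb R(b)$, both having transcendence degree $r$.

A constant $\gamma$ in (4.3) is a linear combination of the functions $\partial_lt_j/t_j$. Take the field trace to $\mathbb R(b)$. The trace of $\partial_lt_j/t_j$ is the logarithmic derivative of the norm of $t_j$. That norm is a rational function of $b$, so its logarithmic derivative tends to zero along a generic ray. The trace of $\gamma$ is a positive multiple of $\gamma$. Hence $\gamma=0$.

Thus, for each $b$, the numbers $D_{a_i}^2V(b)$ are the values at $a_i$ of an affine function.

*(d) The Cobb–Douglas formula.* For $u\in\mathbb R^m$, $u>0$, put $|u|=\sum u_i$, $b=\sum u_ia_i/|u|$, and

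$$F(u)=|u|\,[V(b)+\ln|u|-1],\qquad \delta_i(u)=|u|\,c_iq_b(a_i).$$

Let $\hat a_i=(1,a_i)$ and $J=\sum\delta_i\hat a_i\hat a_i^T$. Then $\partial_iF=\ln(\delta_i/c_i)=\hat a_i\cdot z(u)$ for a vector $z(u)$, and $\sum\delta_i\hat a_i=\sum u_i\hat a_i$. Differentiation gives

$$\partial_i^2F=\hat a_i^TJ^{-1}\hat a_i=\big[1+(a_i-b)^T\nabla^2V(b)(a_i-b)\big]/|u|.$$

By (c) this equals $\hat a_i\cdot w(u)$ for a vector $w(u)$. Consequently

$$\partial_j\ln\det J=\sum_i(\hat a_i\cdot w)\,\partial_j\delta_i=\hat a_j\cdot w=\partial_j^2F.$$

Hence $\partial_i\partial_j^2F=\partial_j\partial_i^2F$, and Lemma 2 applies to $F$.

The $m$-th derivatives of $F$ are homogeneous of degree $1-m$, so we may take $f_S(x)=n_Sx\ln x$. The remaining polynomial has second derivatives homogeneous of degree $-1$, and is therefore affine. Also $\sum\lambda_i\partial_iF=0$ for every dependence, so each $S$ with $n_S\neq0$ is a margin. We obtain

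$$\delta_i(u)=\prod_{S\ni i}u(S)^{n_S} \tag{4.5}$$

up to a constant factor for each $i$. That factor is one: as $u$ tends to the $i$-th unit vector, $b$ tends to the vertex $a_i$, and both sides tend to one.

By (4.5), $\ln\delta_i$ is affine in $a_i$, and hence so is $\ln c_i$. We may thus assume that all $c_i=1$. Identify $a_i$ with $\hat a_i$ and take $u_i=t^{a_i}$, now with arbitrary $t=(t_0,\dots,t_r)>0$. Then $\delta(u)=u$, and (4.5) becomes

$$t^a=\prod_{S\ni a}\Phi_S(t)^{n_S},\qquad a\in Y. \tag{4.6}$$

*(e) The coins.* We show by induction on $|Y|$ that a set $Y\subset\{1\}\times\{0,1\}^r$ satisfying (4.6), with margins $S$, is affinely isomorphic to a coin scheme. This is clear for one point.

Otherwise Lemma 3 supplies distinct margins $S_0$ and $S_1=S_0+e$. Let $\ell$ be a linear function equal to $1_{S_1}$ on $Y$. For $a\in S_0$ we have $\ell(a)=1-\ell(e)$. Since $S_0\not\subset S_1$, it follows that $\ell(e)=1$ and $S_0\subset Y'=Y\setminus S_1$. The injective linear map $a\mapsto(a-\ell(a)e,\ \ell(a))$ carries $Y$ onto

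$$(Y'\times\{0\})\cup(S_0\times\{1\}),$$

which is a step of the form (1.5).

Finally, rescale $t$ so that each $t^a$ is multiplied by $\varepsilon^{\ell(a)}$, and let $\varepsilon\to0$ in (4.6) for $a\in Y'$. This shows that $Y'$ satisfies (4.6) with the margins $S\cap Y'$, and completes the induction. ∎

## 5. THE NUMBER OF NORMAL COORDINATES

Let $\mu$ be coin–normal, in coordinates $x=(y,v)$. Let $e_j$ be an affine function of the first $j-1$ coordinates that equals the indicator of $E_j$ in (1.5). Tossing coin $j$ with probability $\theta_j\in(0,1)$ gives the distribution

$$p_\theta(y)=\prod_{j=1}^r\theta_j^{\,y_j}(1-\theta_j)^{e_j(y)-y_j}. \tag{5.1}$$

Its logarithm is affine, and its mean $b$ is determined by $b_j=\theta_je_j(b)$. If $\bar x\in\Omega$, then $0<\bar y_j<e_j(\bar y)$. Therefore

$$\hat q\mu=p_{\hat\theta}\times\mathcal N(\bar v,I_n),\qquad\hat\theta_j=\bar y_j/e_j(\bar y). \tag{5.2}$$

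THEOREM 5. *If $n\ge3$, a reserve exists.*

*Proof.* Let $v_i$ be the normal part of $x_i$, and put

$$M=\frac1N\sum_{i=1}^Niv_i,\qquad M'=\frac1N\sum_{i=1}^Niv_{i+1}=M+v_{N+1}-\bar v.$$

Let $\chi$ be the indicator that every $N$ of the $N+1$ observations have their mean in $\Omega$. It is symmetric and depends only on the $y$-parts. Define

$$s=\chi\,[\ln\psi(M')-\ln\psi(M)],\qquad \psi(w)=N+(1+|w|^2)^{-1/2}.$$

A cyclic shift of the observations preserves their law and $\chi$, and carries $M$ to $M'$. So $Es=0$ under every $P$. Also $|s|\le1/N$, and (R1) holds.

The Laplacian of $\psi$ is

$$-\frac{n+(n-3)|w|^2}{(1+|w|^2)^{5/2}}\le-\frac3{(1+|w|^2)^{5/2}}.$$

Integrating the heat equation over unit time gives, for a standard normal vector $\xi$,

$$E\psi(w+\xi)\le\psi(w)-c(1+|w|)^{-5},$$

where $c>0$ depends only on $n$. Under (5.2) the increment $M'-M$ is standard normal and independent of the new $y$-part. This proves (R2).

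Let $H_N$ consist of the heads in which $\sum|v_i|\le N^2$ and the $y$-values occurring at least twice affinely span $\mathbb R^r$. Then (R4) holds by the law of large numbers. For such a head and a tail in $B^k$, we have $|M|\le2N^2$, and $\chi=1$ whatever $x_{N+1}$ may be. Thus $Z_0\le1-c'N^{-11}$ with $c'>0$, and (R3) holds for large $N$. ∎

For $n=1,2$ we use the following result of Brown, George and Xu [9]. When a future normal vector is predicted from an independent normal observation with the same unknown mean, both covariances being known multiples of the identity, the predictive density of the uniform prior is admissible under Kullback–Leibler loss. By sufficiency and convexity of the loss, the same holds for prediction from a sample.

THEOREM 6. *If $n\le2$, every safe estimator equals $\hat q$ almost everywhere.*

*Proof.* Let $R=\tilde q/\hat q$. We apply safety to the distributions

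$$P=p_\theta\times\mathcal N\Big(w,\frac N{N+1}I_n\Big).$$

For this variance, the uniform prior on $w$ has predictive law exactly $\mathcal N(\bar v,I_n)$.

Let $\mathbf y$ range over the finitely many sequences of $N$ $y$-values for which $\bar x\in\Omega$. If there is none, there is nothing to prove. Under the measure $\prod_jd\theta_j/[\theta_j(1-\theta_j)]$, each $\mathbf y$ has finite positive marginal mass $\omega(\mathbf y)$. Given $\mathbf y$, the $\theta_j$ are independent beta variables with means $\hat\theta_j$. Each factor in (5.1) is $\theta_j$, $1-\theta_j$ or $1$, so the posterior mean of $p_\theta$ is $p_{\hat\theta}$.

Normalize $\omega$ to have sum one, and let $y'$ denote the new $y$-value. Integrating $\Gamma_N(P)\ge0$ over $\theta$ and using Jensen's inequality, we get for every $w$

$$0\le E_w\sum_{\mathbf y,y'}\omega(\mathbf y)p_{\hat\theta}(y')\ln R\le E_w\ln\bar R,\qquad \bar R=\sum_{\mathbf y,y'}\omega(\mathbf y)p_{\hat\theta}(y')R. \tag{5.3}$$

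Here $E_w$ is expectation over the normal parts.

If $n=0$, then $\bar R=1$. If $n=1$ or $2$, then $\bar R\cdot\mathcal N(\bar v,I_n)$ is a predictive law that is never worse than $\mathcal N(\bar v,I_n)$. Unless $\bar R=1$ almost everywhere, the average of these two laws would be strictly better than the second, contrary to [9].

So $\bar R=1$ almost everywhere, and equality holds throughout (5.3). Strict concavity of the logarithm gives $R=1$ almost everywhere. ∎

*Proof of Theorem 1.* If $\mu$ is not coin–normal, (3.3) fails by Theorem 4, and Theorem 3 gives a reserve. If $\mu$ is coin–normal with $n\ge3$, Theorem 5 gives one. In both cases Theorem 2 places $\mu$ in state 2. The remaining measures are covered by Theorem 6, whose conclusion is incompatible with (i). ∎

## 6. CLASSICAL FAMILIES AND INTERZONAL TRANSFERS

For $d=1$, a coin–normal measure has either one coin or one normal coordinate. Hence:

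COROLLARY 1. *Every regular natural exponential family on the line is in state 2, except the two-point families and the normal families of known variance.*

This includes the Poisson, geometric and exponential families, and the binomial with at least two trials. The normal family with unknown mean and variance is also in state 2, since its set $X$ is a parabola. There nondegeneracy means a finite fourth moment and at least three support points. With known covariance, the normal family passes from state 1 to state 2 at dimension three.

Finally, let an observation be a trip from zone $i$ to zone $j$, and let all prior weights $c_{ij}$ be positive. With the origin and destination totals as constraints, (1.1) gives the gravity estimate $c_{ij}\alpha_i\beta_j$.

COROLLARY 2. *For a table with at least two rows and two columns, the gravity estimate is in state 1 if and only if $(c_{ij})$ has rank one. Otherwise there are safe estimators that converge in probability to every positive table of trip probabilities.*

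*Proof.* The support $X$ is the vertex set of a product of two simplices. It is a coin scheme: toss coins until an origin is chosen, and then until a destination is chosen. So $\mu$ is coin–normal exactly when $\ln c_{ij}$ is affine on $X$, that is, when $(c_{ij})$ has rank one. Every positive table is nondegenerate and has finite model error, so Theorem 1 applies. ∎
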